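# Distributed Multi-Task Actor-Critic Learning Converges Almost Surely to a Single Policy: Exact Asymptotics and a Sharp Step-Size Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—The consensus-based off-policy Actor-Critic algorithm of Stanković, Beko, Stanković and Johansson, with shared and task-specific parameters, is studied under decreasing step sizes. Its existing analysis assumes tight iterates and gives weak convergence to a bounded invariant set of a mean ordinary differential equation (ODE). For Gibbs policies such a set need not exist. For arbitrary Gibbs features, it is proved that the policy and the Critic of every agent converge almost surely. No projection, boundedness assumption, time-scale separation, Critic accuracy or isolation of stationary points is needed. The Actor parameters, which may diverge, are determined up to a vanishing error by a finite expansion in iterated logarithms, and the leading term of the criterion error is identified. If the importance-weighted traces satisfy a moment condition of order $\kappa\in(1,2]$, the result holds for Actor steps $t^{-\nu}$ with $(\kappa+2)/(3\kappa)<\nu\le1$. An example with bounded rewards shows that this threshold cannot be lowered. For tabular policies the limit satisfies the first-order optimality conditions of the multi-task problem.**

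## I. Introduction

In multi-task reinforcement learning, several agents act in different Markov Decision Processes (MDPs) and learn policies that have some parameters in common. Stanković *et al.* [1] proposed a distributed off-policy Actor-Critic (AC) algorithm for this problem, combining the gradient AC scheme of Maei [2] with consensus. Their main result [1, Theorem 3] replaces the Critic by its equilibrium and assumes that the iterates are tight. It states that, as a constant step size tends to zero, the Actor follows a mean ODE and spends long periods near a bounded invariant set.

This leaves open whether a run of the algorithm settles on a policy. Gibbs parameters diverge whenever an action is being eliminated, and stationary policies can form continua. Moreover, the traces that drive the algorithm can have infinite variance.

### A. Main Contributions

We analyze the unmodified recursions of [1] with decreasing steps. Let $\sigma_t$ be the sum of the Actor steps before time $t$, and let $\log_j$ be the $j$-fold logarithm. Our main result, Theorem 2, states that almost surely (a.s.) the suitably scaled Actor parameters and the global criterion satisfy
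$$x_t=\sum_{j=1}^k v_j\log_j\sigma_t+x_\infty+o(1),\qquad J_\infty-J(x_t)=\frac{|v_1|^2+o(1)}{\sigma_t},$$
with random orthogonal vectors $v_j$. In particular, each policy converges. The proof rests on Theorem 1, which describes unbounded gradient trajectories under perturbations that are small only in an integrated square sense. This form of robustness yields the step-size threshold, which Theorem 3 shows to be sharp.

Some hypotheses are more specific than in [1]. The policies are of Gibbs type, the discounts are below one, the behavior chains are aperiodic, and the mixing of the network is quantified.

### B. Related Work

The off-policy AC results of [2]–[4] concern limit sets or approximate stationarity. The recent personalized federated method of [5] bounds time-averaged gradients, using a projected Critic and linear value functions. The multi-task and federated policy gradient results of [6], [7] concern gradients and criterion values. For exact softmax gradient play in potential games, [8] obtains policy convergence by assuming isolated stationary policies.

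Single-point convergence of stochastic gradient methods follows from the Łojasiewicz inequality when the iterates stay bounded [9], [10]. Our exponent $2/3$ for $\kappa=2$ also appears in [10]. For diverging deterministic trajectories, [11], [12] study convergence of the direction by o-minimal methods. A limiting direction does not determine a limiting policy, since actions can tie along it. Iterated logarithms were found by Soudry *et al.* [13] for deterministic gradient descent on convex, exponentially tailed losses. We know of no published counterpart of Theorem 2 for a nonconvex stochastic algorithm.

Several ideas in the proofs are borrowed. Extracting a leading exponent and then building a second Lyapunov function follows the proof of Thom's gradient conjecture [14]. Lemma 4(b) is a radial estimate of the kind used in [11], [14]. The averaging argument is the Poisson equation method [15], and the gradient identity for the traces is due to [2]. The proof of Corollary 1 adapts an argument of [16].

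### C. Illustrative Example

Take one state and actions $0,\dots,n$, of which only action $0$ is rewarded. Give action $0$ the logit $0$ and action $j$ the logit $-(w_1+\dots+w_j)$. Along the gradient flow all coordinates increase, and $\dot w_j$ is of exact order $e^{-w_1-\dots-w_j}$. Successive integration gives $w_j(\sigma)=\log_j\sigma+O(1)$. Thus there is no bounded invariant set, and all $n$ terms of the expansion can be needed.

### D. Paper Organization

Sections II and III give the problem and the algorithm. Section IV treats the traces and the Critic, Section V the perturbed ODE, and Section VI the Actor. Section VII proves sharpness.

## II. Problem Formulation

### A. General Setting

Each of $N$ agents has an MDP with finite state and action sets. Agent $i$ has transition kernel $P^i$, discounts $\gamma^i(s)$, a behavior policy $\pi_b^i$ and Critic features $\varphi^i(s)$. Its target policy $\pi^i_{w^i}$ has parameter $w^i=(\bar w^i,\tilde w^i)$, where $\bar w^i$ is its copy of the shared part. Communication at time $t$ is described by a random row-stochastic matrix $A_t=[a_t^{ij}]$.

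(A1) Each behavior chain is irreducible and aperiodic, with stationary law $d_b^i$. The rewards have finite variance, $\pi_b^i(a|s)\ge b_0>0$, and $0\le\gamma^i(s)\le\gamma<1$.

(A2) The matrix $\Phi^i$ with rows $\varphi^i(s)^T$ has full column rank.

(A3) Each $\pi_w^i(a|s)$ is a quotient of two nonempty finite sums of terms $c\,e^{\phi^Tw}$, with $c>0$ and $\phi$ a real vector.

(A4) The sequence $\{A_t\}$ is independent of the MDP data. There are random probability vectors $y_k$, a constant vector $\bar y$ with positive entries, and $\varrho\in(0,1)$ such that, for $t\geq k$,
$$E\|A_t\cdots A_k-\mathbf 1y_k^T\|\le C\varrho^{t-k},$$
and $\sup_k\sum_t\|E(y_t-\bar y)(y_k-\bar y)^T\|<\infty$.

*Remark 1:* Assumption (A3) covers Gibbs policies with any features, and mixtures of them with Gibbs weights. It makes $\log\pi_w^i$ a difference of log-sum-exp functions, so its derivatives of each positive order are bounded.

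*Remark 2:* The first bound in (A4) follows from the connectivity assumptions (A5)–(A7) of [1]; see [17, Section 2]. The second then holds for doubly stochastic matrices, where $y_k=\mathbf 1/N$. It also holds for i.i.d. matrices, as in broadcast gossip. In that case $y_t$ is independent of $A_{t-1}\cdots A_k$, whose rows approximate $y_k^T$ geometrically, and $\bar y$ is the left Perron vector of $EA_1$.

### B. Performance Criteria

Let $V^i_w$ be the value function of $\pi_w^i$, and put $J^i(w)=\sum_sd_b^i(s)V_w^i(s)$. This is the local criterion of [1]. Indeed, the Critic features there include a constant, so least-squares projection preserves the mean.

Given weights $c^i>0$, set $\lambda^i=c^i\bar y^i$ and
$$x=(\bar w,\sqrt{\lambda^1}\tilde w^1,\dots,\sqrt{\lambda^N}\tilde w^N)\in\mathbb R^n,\qquad J(x)=\sum_i\lambda^iJ^i(\bar w,\tilde w^i).\tag{1}$$
In these coordinates the mean ODE of the algorithm is $\dot x=\nabla J(x)$. The function $J$ and its first two derivatives are bounded.

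## III. Algorithm

We omit the agent index when possible, and write $\varphi_t=\varphi(s_t)$ and $\gamma_t=\gamma(s_t)$. Starting from zero traces and arbitrary fixed parameters, each agent computes, for $t\ge1$,
$$\begin{aligned}
\rho_t&=\pi_{w_t}(a_t|s_t)/\pi_b(a_t|s_t),&
\delta_t&=R_{t+1}+(\gamma_{t+1}\varphi_{t+1}-\varphi_t)^T\theta_t,\\
e_t&=\varphi_t+\gamma_t\rho_{t-1}e_{t-1},&
f_t&=1+\gamma_t\rho_{t-1}f_{t-1},
\end{aligned}$$
$$\varepsilon_t=(\bar\varepsilon_t,\tilde\varepsilon_t)=f_t\nabla\log\pi_{w_t}(a_t|s_t)+\gamma_t\rho_{t-1}\varepsilon_{t-1}.$$
The updates of [1] are
$$\begin{aligned}
\theta^i_{t+1}&=\theta^i_t+\alpha_t\rho^i_t\delta^i_te^i_t,\qquad
\tilde w^i_{t+1}=\tilde w^i_t+\beta_t\rho^i_t\delta^i_t\tilde\varepsilon^i_t,\\
\bar w^i_{t+1}&=\textstyle\sum_ja_t^{ij}\big(\bar w_t^j+\beta_tc^j\rho_t^j\delta_t^j\bar\varepsilon_t^j\big).
\end{aligned}\tag{2}$$
Fix $\kappa\in(1,2]$ such that
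$$\gamma^\kappa b_0^{1-\kappa}<1.\tag{3}$$
Every $\kappa$ close enough to $1$ qualifies. We take $\alpha_t=\alpha t^{-\nu_c}$ and $\beta_t=\beta t^{-\nu}$, with any $\alpha,\beta>0$ and
$$\frac1\kappa<\nu_c\le1,\qquad \frac{\kappa+2}{3\kappa}<\nu\le1.\tag{4}$$
The choice $\nu_c=\nu=1$ is always admissible. Put $\sigma_t=\sum_{k<t}\beta_k$, and fix $\mu$ with
$$1/\kappa<\mu<\min(\nu_c,\nu),\qquad 2(\nu-\mu)>1-\nu.\tag{5}$$

## IV. Convergence Analysis: Traces and Critic

Let $\mathcal F_t$ be generated by the whole sequence $\{A_k\}$ and all observations up to the states $s_t^i$. Write $E_t=E(\cdot|\mathcal F_t)$. Constants in $O(\cdot)$ may depend on the sample path.

### A. Trace Variables

Put $e_t^-=\gamma_t\rho_{t-1}e_{t-1}$, $\varepsilon_t^-=\gamma_t\rho_{t-1}\varepsilon_{t-1}$ and $L_t=f_t+\epsilon_0|\varepsilon_t^-|$. Since the score is bounded, a small $\epsilon_0>0$ gives
$$L_{t+1}\le1+\tilde\gamma\rho_tL_t,\qquad\tilde\gamma^\kappa b_0^{1-\kappa}<1.\tag{6}$$
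We have $E_t\rho_t=1$ and $E_t\rho_t^\kappa\le b_0^{1-\kappa}$. By Minkowski's inequality, $L_t$ has bounded $\kappa$-th moments, and hence so does
$$Z_t=\sum_i(1+|R^i_{t+1}|)L_t^i\ge1.$$
As $\mu\kappa>1$ and $\kappa\le2$, it follows that
$$\sum_t(t^{-\mu}Z_t)^2<\infty\quad\text{a.s.}\tag{7}$$

A *noise sequence* is a finite sum of sequences $n_t$ of the following types:

1. $n_t$ is $\mathcal F_{t+1}$-measurable, $E_tn_t=0$, and $|n_t|\le\Gamma_tZ_t$ for an adapted, a.s. bounded sequence $\Gamma_t$.
2. $n_t=M_t-M_{t+1}$ with $M_t=O(Z_t)$.
3. $\sum_tt^{-\mu}|n_t|<\infty$ a.s.

Let $t_j=\min\{t:\sigma_t\ge j\}$ and $I_j=\{t_j,\dots,t_{j+1}-1\}$. For large $j$ we have $\sum_{t\in I_j}\beta_t\in[1/2,2]$, and only such $j$ are considered.

*Lemma 1:* For every noise sequence, a.s. $\sum_tt^{-\mu}n_t$ converges and
$$\sum_j\max_{t\in I_j}\Big|\sum_{k=t_j}^tk^{-\mu}n_k\Big|^2<\infty.\tag{8}$$
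Moreover, uniformly over intervals $I$,
$$\sum_{t\in I}\alpha_tZ_t\le C\sum_{t\in I}\alpha_t+O(1),\tag{9}$$
and the same holds with $\beta_t$ in place of $\alpha_t$.

*Proof:* For type 1, localize by multiplying $n_t$ by $1\{\Gamma_t\le K\}$. By Burkholder's inequality and $\kappa\le2$, the maximal weighted partial sum over an interval $I$ has $\kappa$-th moment at most $C_K\sum_Ik^{-\mu\kappa}$. This gives convergence of the series, and (8) with exponent $\kappa$, hence with exponent $2$. For type 2, use (7) and
$$\sum_{k=s}^tk^{-\mu}n_k=s^{-\mu}M_s-(t+1)^{-\mu}M_{t+1}+O\Big(\sum_{k=s+1}^{t+1}k^{-1-\mu}Z_k\Big).$$
Type 3 is immediate.

By (6), $(1-\tilde\gamma)L_t\le1+(L_t-L_{t+1})+(L_{t+1}-E_tL_{t+1})$. Also $E_tZ_t\le C\sum_iL_t^i$. Hence $Z_t\le C+n_t$ for a noise sequence $n_t$. Both $\sum\alpha_tn_t$ and $\sum\beta_tn_t$ converge by Abel's test, which proves (9). ∎

### B. Stability of the Critic

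*Lemma 2:* Almost surely, $\sup_t|\theta_t|<\infty$.

*Proof:* Let $D=\sum_sd_b(s)\varphi(s)\varphi(s)^T$, with least eigenvalue $c>0$, and let $B_t=\rho_te_t(\gamma_{t+1}\varphi_{t+1}-\varphi_t)^T$. However the policy moves,
$$B_t+D=(e^-_{t+1}\varphi_{t+1}^T-e_t^-\varphi_t^T)+(1-\rho_t)e_t\varphi_t^T+(D-\varphi_t\varphi_t^T).$$
The first term has type 2 and the second has type 1. The Poisson equation of the behavior chain splits the third into these two types. Thus $S_t=\sum_{k\ge t}\alpha_k(B_k+D)\to0$. For $\eta_t=(I+S_t)\theta_t$, substitution gives
$$\eta_{t+1}=\eta_t-\alpha_tD\theta_t+\alpha_tS_{t+1}B_t\theta_t+\alpha_t(I+S_{t+1})\rho_tR_{t+1}e_t.$$
For every $\epsilon>0$ and all large $t$, therefore,
$$|\eta_{t+1}|\le(1-c\alpha_t+\epsilon\alpha_tZ_t)|\eta_t|+C\alpha_tZ_t.$$
For small $\epsilon$, (9) bounds the product of the coefficients over an interval $I$ by $O(1)\exp(-\frac c2\sum_I\alpha_t)$. Group the inputs into blocks of $\alpha$-mass between $1$ and $2$. By (9) each block has total input $O(1)$, so $|\eta_t|$ is bounded by a geometric series. ∎

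## V. Limit ODE: Perturbed Unbounded Trajectories

This section is deterministic and its auxiliary notation is local. All trajectories are locally absolutely continuous.

*Theorem 1:* Let $J$ be given by (1), under (A1) and (A3). Suppose that, for some $\epsilon>0$, a trajectory $x:[\sigma_0,\infty)\to\mathbb R^n$ satisfies
$$\int_\sigma^\infty|\dot x-\nabla J(x)|^2=O(\sigma^{-1-\epsilon}).\tag{10}$$
Then there are $k\in\{0,\dots,n\}$, pairwise orthogonal nonzero vectors $v_1,\dots,v_k$, and $x_\infty\in\mathbb R^n$ such that
$$x(\sigma)=\sum_{j=1}^kv_j\log_j\sigma+x_\infty+o(1).\tag{11}$$
Moreover, $J(x(\sigma))$ has a limit $J_\infty$. Both $\sigma(J_\infty-J(x(\sigma)))$ and $\sigma\int_\sigma^\infty|\dot x|^2$ tend to $|v_1|^2$, where $v_1=0$ if $k=0$.

The proof changes the clock so that a diverging trajectory becomes asymptotically straight. The transverse motion is then a perturbed gradient trajectory in one dimension fewer, which permits induction.

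### A. Geometric Preliminaries

We use the following facts [18], [19]. The real field with restricted analytic functions and all real powers, $\mathbb R_{\rm an}^{\mathbb R}$, is o-minimal. It is also *polynomially bounded*: each of its definable functions of one variable is $O(r^K)$ at infinity, for some $K$. Its sets are definable in the larger o-minimal structure $\mathbb R_{\rm an,exp}$. Both structures are closed under first-order definitions and admit definable choice and $C^1$ cell decomposition. Their functions of one variable are piecewise $C^1$ and monotone.

Below, *definable* refers to $\mathbb R_{\rm an,exp}$. A set of pairs $(z,\xi)$ is *tame, with logarithmic variable $z$*, if its image under $(z,\xi)\mapsto(e^{z},\xi)$ is definable in $\mathbb R_{\rm an}^{\mathbb R}$. The exponential is taken coordinatewise. Linear changes of $z$ preserve tameness. A linear function of $z$ that is restricted to a bounded interval may also be used as an ordinary variable, since the restricted logarithm is available.

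A *gradient set* is a tame set of triples $(x,h,p)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$, with $x$ logarithmic, such that $h'=-p\cdot x'$ along every definable curve in it. A *contact set* is a tame set of pairs $(z,\xi)=((x,G),(q,-1))$, with $z$ logarithmic, such that $\xi\cdot z'=0$ along every definable curve in it. In both definitions, finitely many exceptional points on a curve are allowed.

*Lemma 3:* Let $X$ be a contact set and $U\in\mathbb R^{n+1}$. Let $X_U$ consist of all limits of sequences $(z_l-s_lU,\xi_l)$ with $(z_l,\xi_l)\in X$ and $s_l\to\infty$. Then $X_U$ is a contact set, possibly empty, on which $\xi\cdot U=0$. There is $\delta>0$ such that, for all large $s$ and all $(z,\xi)\in X$,
$$|z-sU|\le\delta s,\quad|\xi|\le e^{\delta s}\quad\Longrightarrow\quad\operatorname{dist}((z,\xi),X_U)\le e^{-\delta s}.\tag{12}$$

*Proof:* The set $X_U$ is closed, tame and invariant under translations of $z$ along $U$. Let $c(r)=(z(r),\xi(r))$ be a definable curve in it. The distance from $(z(r)+sU,\xi(r))$ to $X$ has lower limit zero as $s\to\infty$, so it tends to zero by monotonicity. Choose definably $c_s(r)=(z_s(r),\xi_s(r))\to c(r)$ with $(z_s(r)+sU,\xi_s(r))\in X$.

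By cell decomposition, all but finitely many $r$ are interior to a compact interval $I$ with the following properties. On $I\times[s_0,\infty)$ these maps are $C^1$, each coordinate of $z_s$ is monotone in $r$, and $|c_s-c|$ is monotone in $s$. Dini's theorem gives uniform convergence on $I$, and the variations of $z_s$ are bounded. Hence $\int\xi_s\cdot dz_s=0$ passes to the limit on every subinterval, so $X_U$ is a contact set. Applying this to lines in direction $U$ gives $\xi\cdot U=0$.

For $R>1$, let $S(R)$ be the supremum of $0$ and of those $s$ for which some $(z,\xi)\in X$ satisfies
$$|z-sU|_\infty\le\log R,\qquad|\xi|\le R,\qquad\operatorname{dist}((z,\xi),X_U)>1/R.$$
Compactness and translation invariance give $S(R)<\infty$. The function $e^{S(R)}$ is definable in $\mathbb R_{\rm an}^{\mathbb R}$, so $S(R)<K\log R$ eventually, for some $K>0$. Take $\delta=1/K$ and $R=e^{\delta s}$. ∎

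*Lemma 4:* On a contact set $X$:

(a) there is $c>0$ such that $|q|\ge c$ whenever $G\ge1/c$;

(b) for large $|z|$, $|\xi\cdot z|\le|\xi||z|^2\omega(|z|)$, where $\omega$ is nonincreasing and integrable at infinity.

*Proof:* (a) Otherwise choose points of $X$ with $G(s)\ge s$ and $|q(s)|\le e^{-s}$, such that $e^{z(s)}$ and $q(s)$ are $\mathbb R_{\rm an}^{\mathbb R}$-definable functions of $e^s$. Polynomial boundedness gives $x(s)=O(s)$. The coordinates of $x'$ are eventually monotone, hence bounded. Thus $G'=q\cdot x'=O(e^{-s})$, a contradiction.

(b) Let $\omega(r)$ be the supremum of $|\xi\cdot z|/(|\xi|r^2)$ over points with $|z|=r$, or zero if there are none. Unless $\omega$ eventually vanishes, choose a definable curve with $|z(r)|=r$ that attains at least half of the supremum. Since $\xi\cdot(z/r)'=-\xi\cdot z/r^2$, we get $\omega(r)\le2|(z/r)'|$. The coordinates of $z/r$ are bounded and eventually monotone, so $\omega$ is integrable. Being definable, it is eventually nonincreasing. ∎

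### B. Induction on the Dimension

*Lemma 5:* Let $\Lambda$ be a gradient set. Let $(x(\sigma),h(\sigma))$ be a trajectory with $p=\dot x$, $h\to0$ and $\dot h\le-|p|^2$ almost everywhere. Suppose that there are $\epsilon>0$ and a measurable set $\mathcal E$ such that:

(i) $\int_{\mathcal E\cap[\sigma,\infty)}(h+|p|)=O(\sigma^{-\epsilon})$;

(ii) for each large $\sigma\notin\mathcal E$, some $(\hat x,\hat h,\hat p)\in\Lambda$ satisfies
$$|\hat x-x|=O(\sigma^{-\epsilon}),\qquad|\hat h-h|+|\hat p-p|=O\big(\sigma^{-\epsilon}(h+1/\sigma)\big).$$

Then (11) holds and $\sigma h(\sigma)\to|v_1|^2$.

*Proof:* We use induction on $n$; the first case of Step 2 includes $n=0$. If $h$ reaches zero, $x$ is eventually constant. Assume therefore that $h>0$.

*Step 1: A new clock.* Put $G=-\log h$, $q=p/h$ and $\tau=\int_{\sigma_0}^\sigma h$. With primes denoting $d/d\tau$,
$$x'=q,\qquad G'\ge|q|^2,\qquad\sigma'=e^G,\qquad G\uparrow\infty.$$
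Call a time *bad* if it belongs to $\mathcal E$ or if $h\le\sigma^{-1-\epsilon/2}$, and *good* otherwise. After the first time of the second kind in $[\sigma,2\sigma]$, both $h$ and $\int|p|^2$ are at most $\sigma^{-1-\epsilon/2}$. The Cauchy–Schwarz inequality and dyadic summation give
$$\int_{\text{bad times after }\sigma}(1+|q|)\,d\tau=O(\sigma^{-\epsilon/4}).\tag{13}$$
The set
$$X=\{((x,-\log h),(p/h,-1)):(x,h,p)\in\Lambda,\ h>0\}$$
is a contact set. At each large good time it has a point with
$$|(\hat x,\hat G)-(x,G)|=O(\sigma^{-\epsilon/2}),\qquad|\hat q-q|=O(\sigma^{-\epsilon/2})(1+|q|).\tag{14}$$

*Step 2: Convergence or linear growth.* For $U=(0,1)$ we have $\xi\cdot U=-1$, so $X_U$ is empty. By (12) and (14), there is $\delta>0$ such that, at large good times, $|x|\le\delta G$ implies $|q|\ge e^{\delta G}$.

Suppose first that $|x|\le\delta G/2$ at arbitrarily large times. From such a time on, as long as $|x|\le\delta G$, the length of the path is at most $\int e^{-\delta G}dG$ plus the quantity (13). If the starting time is large, this is less than $1<\delta G/2$. Since $G$ is nondecreasing, the path never leaves the region. It has finite length, so (11) holds with $k=0$.

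In this case $\sigma h\to0$. Otherwise $h(2\sigma)\ge c/\sigma$ along a sequence, and by (13) the bad times occupy a vanishing fraction of $[\sigma,2\sigma]$. But $d(1/h)/d\sigma\ge|q|^2$ then gives $1/h(2\sigma)\ge\frac\sigma2e^{2\delta G(\sigma)}$, a contradiction.

In the remaining case, $G\le2|x|/\delta$ eventually. By Cauchy–Schwarz, $|x|\le C+\sqrt{\tau(G+C)}$. Hence $G=O(\tau)$, $\tau\to\infty$ and $x=O(\tau)$. Lemma 4(a) and (13) give $G\ge c\tau$ eventually. Since $\sigma'=e^G$, the time $\sigma$ grows at least exponentially in $\tau$. The powers of $\sigma$ in (13) and (14) are therefore $O(e^{-\eta\tau})$ for some $\eta>0$. We call any quantity that is exponentially small in $\tau$ *negligible*.

*Step 3: The direction converges.* The functions $u=x/\tau$ and $\Psi=G/\tau-|u|^2/2$ are bounded for large $\tau$. Put $Y=|q-u|^2+G'-|q|^2\ge|q-u|^2$. Then
$$u'=\frac{q-u}\tau,\qquad\Psi'=\frac Y\tau+\frac{q\cdot x-G}{\tau^2},\qquad(G-\tau|u|^2)'=Y.$$
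Over the bad times, the last term of $\Psi'$ is integrable by (13). At good times, Lemma 4(b) and (14) bound it by
$$C\big(\omega(c\tau)+e^{-\eta\tau}\big)(1+|q-u|^2).$$
The prefactor is integrable and nonincreasing, hence $o(1/\tau)$. Thus $\Psi'$ is at least $Y/(2\tau)$ minus an integrable function. It follows that $\Psi$ converges and $\int^\infty Y\,d\tau/\tau<\infty$. Kronecker's lemma gives $G/\tau-|u|^2\to0$. Consequently, $G/\tau$ and $|u|^2$ have a common limit $\ell>0$.

Suppose that $u(\tau_l)\to v^*$ with $\tau_l\to\infty$. On $[\tau_l,2\tau_l]$ we have $\int|q-u|^2=o(\tau_l)$, so $u\to v^*$ uniformly there. The bad times have finite measure. Hence
$$u\to v^*\text{ and }q\to v^*\text{ along a sequence of good times.}\tag{15}$$

Fix a limit point $v$ of $u$, and take $\delta$ from Lemma 3 for $U=(v,\ell)$. Let $v^*$ be a limit point with $|v^*-v|<\delta/2$. Applying (12) with $s=\tau$ along (15) gives $v^*\cdot v=\ell=|v|^2=|v^*|^2$, so $v^*=v$. The limit set of $u$ is connected, and therefore $u\to v$.

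*Step 4: Removing one dimension.* Fix $0<\delta_1<\min(\delta,\eta)$, and declare the times with $|q|>e^{\delta_1\tau}$ bad as well. At these times $1+|q|\le2e^{-\delta_1\tau}|q|^2$. Since $\int_0^\tau|q|^2=O(\tau)$, the integral (13) remains negligible.

At large good times, (12) and (14) put $((x,G),(q,-1))$ at negligible distance from $X_U$. In particular, $q\cdot v-\ell$ is negligible there. Integrating over good and bad times gives
$$v\cdot x=\ell\tau+c_0+\text{negligible}.\tag{16}$$

Let $\Pi$ be the orthogonal projection onto $v^\perp$. The function $\tilde G=G-2v\cdot x+\ell\tau$ satisfies $\tilde G'\ge|q-v|^2\ge|\Pi q|^2$. We claim that it is bounded. Otherwise $G-v\cdot x\to\infty$ by (16). Apply Lemma 4(a) to the contact set obtained from $X$ by replacing $(G,q)$ with $(G-v\cdot x,q-v)$. It bounds $|q-v|$ away from zero at large good times, contrary to (15).

Thus $G-v\cdot x$ tends to some $c_1$. The function $h_1=\tilde G(\infty)-\tilde G$ satisfies
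$$h_1\to0,\qquad h_1'\le-|\Pi q|^2,\qquad h_1=c_1-G+v\cdot x+\text{negligible}.$$
Identify $v^\perp$ isometrically with $\mathbb R^{n-1}$, and define the tame set
$$\Lambda_1=\{(\Pi x,\,c_1-G+v\cdot x,\,\Pi q):((x,G),(q,-1))\in X_U,\ |c_1-G+v\cdot x|\le1\}.$$
A definable curve in $\Lambda_1$ lifts to $X_U$ by definable choice. On $X_U$ we have $q-v=\Pi q$, so along the lift $(G-v\cdot x)'=\Pi q\cdot(\Pi x)'$. Hence $\Lambda_1$ is a gradient set.

At large good times, $(\Pi x,h_1,\Pi q)$ is at negligible distance from $\Lambda_1$. The hypotheses of the lemma therefore hold in dimension $n-1$, with time $\tau$ and with the bad times as $\mathcal E$. By induction, $\Pi x$ has an expansion (11) in $\tau$.

Finally, $\sigma'=e^G=\exp(\ell\tau+c_0+c_1+o(1))$. Hence $\sigma h\to1/\ell$ and $\ell\tau=\log\sigma+\text{const}+o(1)$. By (16), $x=v\tau+\Pi x+\text{const}+o(1)$. Substitution gives (11) with $v_1=v/\ell$, and $|v_1|^2=1/\ell$. ∎

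*Proof of Theorem 1:* Put $p=\dot x$ and $r=p-\nabla J(x)$. Then
$$\frac{d}{d\sigma}J(x)=|p|^2-r\cdot p\ge\tfrac12(|p|^2-|r|^2).$$
Since $J$ is bounded, $h(\sigma)=\int_\sigma^\infty|p|^2$ is finite and $J_\infty$ exists. With $H=h+1/\sigma$, Cauchy–Schwarz gives $|J_\infty-J(x)-h|=O(\sigma^{-\epsilon/2}H)$.

By (A3) and Cramer's rule, $J$ and $\nabla J$ are rational functions of exponentials of linear forms. So $\Lambda=\{(x,J_\infty-J(x),\nabla J(x)):x\in\mathbb R^n\}$ is a gradient set.

Let $\mathcal E=\{|r|>\sigma^{-\epsilon/4}H\}$. By (10) and $-\dot H\ge|p|^2$,
$$\int_{\mathcal E\cap[\sigma,2\sigma]}H=O(\sigma^{-\epsilon/4}),\qquad\int_\sigma^{2\sigma}\frac{|p|^2}H\le\log\frac{H(\sigma)}{H(2\sigma)}=O(\log\sigma).$$
Hence $\int_{\mathcal E\cap[\sigma,2\sigma]}(h+|p|)=O(\sigma^{-\epsilon/9})$. After dyadic summation, Lemma 5 applies with exponent $\epsilon/9$. ∎

## VI. Convergence Analysis: Actor

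### A. Consensus Part

Put $\bar w_t=\sum_iy_t^i\bar w_t^i$ and $\Delta_t=\max_i|\bar w_t^i-\bar w_t|$.

*Lemma 6:* Almost surely, $\Delta_t=O(t^{\mu-\nu}\log t)$ and
$$\sum_t\big(\Delta_t^2+|w^i_{t+1}-w^i_t|^2+|\theta^i_{t+1}-\theta^i_t|^2\big)<\infty.$$

*Proof:* Multiply the first bound in (A4) by $k^{-2}\varrho^{-(t-k)/2}$ and sum over $t\ge k\ge1$. This shows that, a.s.,
$$\|A_t\cdots A_k-\mathbf 1y_k^T\|=O\big(\min\{1,k^2\varrho^{(t-k)/2}\}\big).$$
In particular $y_k^T=y_{k+1}^TA_k$, and so
$$\bar w_{t+1}=\bar w_t+\beta_t\sum_ic^iy_t^i\rho_t^i\delta_t^i\bar\varepsilon_t^i.\tag{17}$$
By Lemma 2, all update directions in (2) are $O(Z_t)$. Iterating (2) and subtracting (17) gives
$$\Delta_{t+1}=O\Big(t^{-2}+\sum_{t-C\log t\le k\le t}\beta_kZ_k\Big).$$
Now use (7), Cauchy–Schwarz and $\nu,\nu_c>\mu$, noting that $|w^i_{t+1}-w^i_t|=O(\Delta_t+\beta_tZ_t)$. ∎

### B. Averaging of the Updates

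For one agent, put $g_t=\rho_t\delta_t(e_t,\varepsilon_t)$ and
$$\bar g(w,\theta)=\sum_sd_b(s)\big(\varphi(s)[V_w(s)-\varphi(s)^T\theta],\ \nabla V_w(s)\big).$$
The Actor component of $\bar g$ is the exact local gradient for every $\theta$. This is why the Critic need be neither fast nor accurate.

*Lemma 7:* If $u_t\in[0,1]$ are $\mathcal F_1$-measurable, then $u_t(g_t-\bar g(w_t,\theta_t))$ is a noise sequence.

*Proof:* Let $P_b$ be the transition matrix of the behavior chain and $r_w$ the mean reward vector under $\pi_w$. Define
$$K_w(s,s')=\sum_a\pi_w(a|s)P(s'|s,a)\gamma(s'),\qquad\psi_l=K_w^l(r_w+K_w\Phi\theta-\Phi\theta).$$
Then $\sum_{l\ge0}\psi_l=V_w-\Phi\theta$. The function $\psi_l$ and its first two derivatives in $z=(w,\theta)$ are bounded by $C(l+1)^2\gamma^l(1+|\theta|)$.

Let $g_{t,j}(z)$ be the conditional mean of $g_{t+j}$ given $\mathcal F_t$ when the parameters are frozen at $z$ from time $t$ on. With $Q_k=\rho_k\prod_{l=k+1}^{t+j}\gamma_l\rho_l$, induction on $j$ shows that the frozen traces satisfy
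$$\rho_{t+j}(e_{t+j},\varepsilon_{t+j})=\big(e_t^-Q_t,\ \varepsilon_t^-Q_t+(f_t-1)\nabla_wQ_t\big)+\sum_{k=t}^{t+j}(\varphi_kQ_k,\nabla_wQ_k).$$
Since $E_k(Q_k\delta_{t+j})=\psi_{t+j-k}(s_k)$, we obtain
$$g_{t,j}=\big(e_t^-\psi_j,\ \varepsilon_t^-\psi_j+(f_t-1)\nabla_w\psi_j\big)(s_t)+\sum_{l=0}^j\big[P_b^{j-l}(\varphi\psi_l,\nabla_w\psi_l)\big](s_t).$$
By geometric mixing, $g_{t,j}-\bar g$ and its derivative in $z$ are bounded by $C\varrho_1^jL_t(1+|\theta|)$ for some $\varrho_1<1$. Therefore
$$M_t(z)=\sum_{j\ge0}u_{t+j}\big(g_{t,j}(z)-\bar g(z)\big)$$
and its derivative are bounded by $CL_t(1+|\theta|)$.

With $z_t=(w_t,\theta_t)$, the tower property gives $M_t(z_t)=u_t(E_tg_t-\bar g(z_t))+E_tM_{t+1}(z_t)$. Hence
$$\begin{aligned}
u_t(g_t-\bar g(z_t))={}&\big[u_t(g_t-E_tg_t)+M_{t+1}(z_t)-E_tM_{t+1}(z_t)\big]\\
&+\big[M_t(z_t)-M_{t+1}(z_{t+1})\big]+\big[M_{t+1}(z_{t+1})-M_{t+1}(z_t)\big].
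\end{aligned}$$
By Lemma 2, the first two brackets have types 1 and 2. The last is $O(Z_t|z_{t+1}-z_t|)$. It has type 3 by (7), Lemma 6 and Cauchy–Schwarz. ∎

### C. Almost Sure Convergence Proof

Let $x_t^i$ be the vector (1) formed from agent $i$'s copy $\bar w_t^i$ and all the task-specific parameters.

***Theorem 2 (main result):*** Let (A1)–(A4), (3) and (4) hold. Almost surely there are $k\in\{0,\dots,n\}$, pairwise orthogonal nonzero vectors $v_1,\dots,v_k$, a vector $x_\infty$ and a number $J_\infty$ such that the following hold for every agent $i$.

(a) The parameters satisfy
$$x_t^i=\sum_{j=1}^kv_j\log_j\sigma_t+x_\infty+o(1).$$

(b) The policy $\pi^i_{w_t^i}$ converges to a policy $\pi^i_\infty$. The Critic $\theta_t^i$ converges to the coefficient vector of the $d_b^i$-weighted least-squares approximation of the value function of $\pi_\infty^i$.

(c) With $v_1=0$ if $k=0$,
$$\nabla J(x_t^i)\to0,\qquad\sigma_t\big(J_\infty-J(x_t^i)\big)\to|v_1|^2.$$

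*Proof:* Let $x_t$ be the vector (1) formed from $\bar w_t$. Apply Lemma 7 with $u_t=y_t^i$ in (17), and with $u_t=1$ in the task-specific updates. Replacing $\bar w_t^i$ by $\bar w_t$ in the gradients adds a term $O(\Delta_t)$, which has type 3. Thus
$$x_{t+1}=x_t+\beta_t(\nabla J(x_t)+\zeta_t),\qquad\zeta_t=n_t+\sum_ic^i(y_t^i-\bar y^i)H^i(x_t),$$
where $n_t$ is a noise sequence and $H^i=(\nabla_{\bar w}J^i,0)$ is bounded and Lipschitz.

We first check (8) for $\zeta_t$. By (A4), $E|\sum_Ik^{-\mu}(y_k-\bar y)|^2\le C\sum_Ik^{-2\mu}$ for every interval $I$. The Rademacher–Menshov inequality [20] gives the same bound for the maximal partial sum, with an extra factor $\log^2(2|I|)$. Since $t_{j+1}=O(t_j)$ and $\mu>1/2$, the sequence $y_t-\bar y$ satisfies (8). By (9), $H^i(x_t)$ has uniformly bounded variation on the windows $I_j$. Summation by parts now gives (8) for $\zeta_t$.

Put $\Xi_j=\beta_{t_j}+\max_{t\in I_j}|\sum_{k=t_j}^t\beta_k\zeta_k|$. Another summation by parts gives $\sum_{l\ge j}\Xi_l^2=O(t_j^{2(\mu-\nu)})$. Since $\sigma_t=O(t^{1-\nu}\log t)$, condition (5) and Lemma 6 provide $\epsilon>0$ with
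$$\sum_{l\ge j}\Xi_l^2=O(j^{-1-\epsilon}),\qquad\Delta_t^2=O(\sigma_t^{-1-\epsilon}).\tag{18}$$

Next we spread the noise evenly over each window. Let $\bar\zeta_j=\sum_{I_j}\beta_t\zeta_t/\sum_{I_j}\beta_t$. Define $x(\sigma)$ by $x(\sigma_{t_j})=x_{t_j}$ and
$$\dot x=\nabla J(x_t)+\bar\zeta_j\quad\text{on }(\sigma_t,\sigma_{t+1}),\quad t\in I_j.$$
This trajectory is continuous. On $[\sigma_t,\sigma_{t+1}]$, both $|x(\sigma)-x_t|$ and $|\dot x-\nabla J(x(\sigma))|$ are $O(\Xi_j)$. By (18), Theorem 1 applies, and
$$|x_t^i-x(\sigma_t)|=O(\sigma_t^{-(1+\epsilon)/2}).\tag{19}$$
This proves (a).

By Theorem 1 and (10), $\int_\sigma^{\sigma+1}(|\dot x|+|\nabla J(x)|)=O(\sigma^{-1/2})$. Since $\nabla J$ is Lipschitz, $|\nabla J(x(\sigma))|=O(\sigma^{-1/2})$. Taylor's formula and (19) give $J(x_t^i)-J(x(\sigma_t))=o(1/\sigma_t)$, which proves (c).

By (a), each exponential in (A3) is asymptotic to a positive multiple of a product $\sigma_t^{r_1}(\log\sigma_t)^{r_2}\cdots(\log_{k-1}\sigma_t)^{r_k}$. These products are totally ordered by growth, so their positive sums and quotients have asymptotics of the same form. Each action probability therefore converges.

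Finally, let $\theta_\infty$ be the least-squares vector in (b). Lemma 7 gives
$$\theta_{t+1}-\theta_\infty=(I-\alpha_tD)(\theta_t-\theta_\infty)+\alpha_t(n'_t+o(1))$$
for a noise sequence $n'_t$. Then $\theta_t-\theta_\infty+\sum_{l\ge t}\alpha_ln'_l$ obeys the same contraction with input $o(\alpha_t)$. As $\sum\alpha_t=\infty$, it tends to zero. This completes (b). ∎

*Remark 3:* Theorem 1 also sharpens the constant-step statement of [1]. Under (A1) and (A3), suppose that the interpolated iterates converge weakly to the ODE solution with a given initial point, as in [1, Theorem 3]. That solution has a limiting policy for each agent. A diagonal argument gives $T_\beta\to\infty$ such that the policies converge to these limits in probability, uniformly on the ODE time interval $[T_\beta,2T_\beta]$. No bounded invariant set is needed.

### D. Optimality of the Limit

Consider tabular softmax policies, with one logit for each state-action pair. The logits of the states in a set $\bar{\mathcal S}$ are shared, and the others are task-specific. Let $\mathsf A^i(s,a)$ be the advantage function of agent $i$. Let $d^{iT}=d_b^{iT}(I-K^i)^{-1}$ be its discounted occupancy, which is positive in every state.

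*Corollary 1:* In this setting the limit policies of Theorem 2 a.s. satisfy, for every action $a$,
$$\sum_i\lambda^id^i(s)\mathsf A^i(s,a)\le0\quad(s\in\bar{\mathcal S}),\qquad\mathsf A^i(s,a)\le0\quad(s\notin\bar{\mathcal S}).\tag{20}$$
These are the first-order conditions of the multi-task problem in policy space. If all agents have the same MDP, every $\pi^i_\infty$ is globally optimal, whatever the behavior policies and the set $\bar{\mathcal S}$.

*Proof:* Consider the logits $w_a$ of one state along the trajectory $x(\sigma)$ constructed above. The perturbation in (10) is integrable. By the policy gradient formula, $\dot w_a=\pi(a)m_a$ up to an integrable term. Here $m_a=\sum_i\lambda^id^i(s)\mathsf A^i(s,a)$ at a shared state, and $m_a=d^i(s)\mathsf A^i(s,a)$ otherwise. Since $\sum_a\pi(a)m_a=0$, the sum of the logits is bounded. By (11), each logit has a limit in $[-\infty,\infty]$.

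Suppose that $\lim m_a>0$, and put $T(\sigma)=\int^\sigma\pi(a)$. Then $w_a\ge cT-O(1)$. If $w_{a'}\to-\infty$, then $\pi(a')=o(\pi(a))$, so $w_{a'}\ge-\eta T-O(1)$ for every $\eta>0$. All other logits are bounded below. Summing shows that $T$ is bounded. But then all logits are bounded below, hence bounded, and so $T\to\infty$. This contradiction proves (20).

For a common MDP, freeze the policy on $\bar{\mathcal S}$ at its shared limit. By (20), the limiting value function of each agent solves the Bellman optimality equation of the resulting MDP. The value functions therefore coincide, and so do the advantages. By (20) these are nonpositive everywhere, which is optimality. ∎

## VII. Convergence Rate: Sharpness of the Threshold

For $\nu<1$, Theorem 2(c) gives an error of exact order $t^{\nu-1}$ whenever the parameters diverge, so a smaller $\nu$ is faster. Below the threshold, rare large traces can break the law in (c).

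*Theorem 3:* Let $\kappa\in(1,2]$ and $0<\nu<(\kappa+2)/(3\kappa)$. There is a problem with one agent, one state and bounded rewards, satisfying (A1)–(A4) and (3), in which (a) and (c) of Theorem 2 hold together with probability zero. This is true for every choice of Critic steps.

*Proof:* Put $r_0=(3\nu-1)/2<1/\kappa$, and choose $r$ with $\max(0,r_0)<r<1/\kappa$. Take actions $-1,0,1$, uniform behavior, $\varphi=1$, $c^1=1$ and $\gamma=3^{r-1}$. Then (3) holds because $3^{r\kappa-1}<1$. Action $0$ pays $1$, and the other actions pay $\pm1$ with equal probabilities. For a small $\eta>0$, let
$$\pi_w(0)=\frac1{1+2\eta\cosh w},\qquad\pi_w(\pm1)=\eta e^{\pm w}\pi_w(0).$$
Then $J(w)=\pi_w(0)/(1-\gamma)$.

Consider the event on which (a) and (c) hold. If $k=1$, then $J_\infty=0<J(w_t)$, contrary to (c). Thus $k=0$, and $w_t$ tends to the only stationary point, $0$. Since $J''(0)<0$, (c) gives
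$$w_t=o(t^{-(1-\nu)/2}).\tag{21}$$

For large $t$, each occurrence of action $0$ multiplies $f_t$ by at least $3^r/(1+3\eta)$. By the Borel–Cantelli lemma on disjoint blocks, infinitely many times $t$ are preceded by at least $(1-\eta)\log t/\log 3$ consecutive zeros. For small enough $\eta$, it follows that $f_t\ge t^{r_0}$ and $|w_t|\le1$ hold together infinitely often.

Condition on $\mathcal F_t$ at such a time. The scores of the actions $\pm1$ differ by $2$, so one of them gives $|\varepsilon_t|\ge f_t$. One of its two rewards gives $|\delta_t|\ge1$, and its importance ratio is bounded below. With conditional probability at least $1/6$, therefore,
$$|w_{t+1}-w_t|\ge c\,t^{r_0-\nu}=c\,t^{-(1-\nu)/2}.$$
By the conditional Borel–Cantelli lemma this happens infinitely often, contradicting (21). ∎

## VIII. Conclusion

For the distributed multi-task AC algorithm of [1] with Gibbs-type policies, we have proved:

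- almost sure convergence of every policy and Critic, without tightness or nondegeneracy assumptions;
- an expansion of the Actor parameters with vanishing error, and the leading term of the criterion error;
- sharpness of the exponent $(\kappa+2)/(3\kappa)$ for these asymptotics;
- first-order optimality of the limit for tabular policies, and global optimality when the tasks coincide.

Theorem 3 does not cover the boundary exponent, and it does not exclude convergence of the policies alone for smaller $\nu$. These questions, and finite-time bounds, are left for future work.
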